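\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does Graph Search Need Exact Decisions?\\
\large A Work Law for Quantized Construction and Search\\ on High-Dimensional Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ standard Gaussian vectors in dimension $D\gg\log n$ and a query with correlation $\rho\in(0,1)$ to one of them. Best-first search of the exactly built Vamana graph scores $n^{1-o(1)}$ points under every fixed per-vector code of $o(D)$ bits. When the graph is built on the codes, $O(\log n)$ bits come arbitrarily close to the sublinear exponent of full-precision search. We derive both facts from a two-sided law for the work of the adaptive search. It covers nearest-neighbour graphs of polynomial degree $\Delta$ and the uncapped $\alpha=1$ Vamana graph, where $\Delta\approx\sqrt n$. It assumes independent points and a mixing condition on the build score, and it allows any search score. Up to slack $n^{\varepsilon}$, the work is $n$ divided by the number of points that rank both in the top $\Delta$ for the target under the build score and in the top $n/\Delta$ for the query under the search score. For centred product codes on $\omega(\log n)$ i.i.d.\ blocks, the condition holds and the codes enter only through the correlation $\kappa\in[0,1)$ of these two scores. Vamana's work is then $n^{1/(1+\kappa)+o(1)}$. On the exact Gaussian graph, the optimal exponent over all codes with $b$ bits per coordinate is the one given by $\kappa=\rho\sqrt{1-4^{-b}}$.
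\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}

A graph index can use a low-bit code at two moments, when it chooses edges and when it follows them. DiskANN chooses edges with exact distances and follows them with compressed ones~\citep{diskann}, while QuIVer uses two-bit scores for both~\citep{quiver}. \citet{xiaocao} study such codes through the decisions they change. They bound the probability that a comparison flips and characterize when a neighbour list changes. In their replays at least 99.4\% of lists change, and yet a graph built and searched on two-bit Cohere codes reaches 95.69\% recall after reranking. Their theorems take the candidates as given, and they leave open the adaptive search that generates them. So it is not known which decisions a search needs, or whether reproducing the exact graph is desirable.

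This paper answers these questions for high-dimensional random data, where reproducing the exact graph can be very costly. Consider Gaussian vectors, a query with correlation 0.9 to its nearest neighbour, and a search by Hamming distance between sign bits. On the exact Vamana graph, where every construction decision is right, the search scores about $n^{0.636}$ points. On the graph built from the sign bits it scores about $n^{0.584}$. Now keep only $m$ of the $D$ bits, with $\log n\ll m\ll D$. The first exponent rises to one. The second does not move, although almost every edge now differs from the exact graph.

The explanation is a count. The search reaches its target through a point that links to the target and also scores well enough to be expanded. We call such a point a \emph{bridge}. The build score controls the first requirement and the search score controls the second. In high dimension the search meets bridges at the rate of random sampling, so its work depends on how well the two scores agree with \emph{each other}. Their separate agreement with exact distances does not enter.

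The analysis answers three questions in turn.
\begin{enumerate}
\item \textbf{When does a search reach its target?} (Section~\ref{sec:law}) Under a mixing condition on the build score, it does so after scoring about $n/N$ points, where $N$ is the number of bridges (Theorem~\ref{thm:law}). The search score is arbitrary.
\item \textbf{Which property of a code sets the work?} (Section~\ref{sec:kappa}) For centred product codes on independent blocks, one correlation determines the exponent at each degree (Theorem~\ref{thm:kappa}).
\item \textbf{How many bits does each graph need?} (Section~\ref{sec:bits}) On isotropic Gaussian data we find the optimal exponent of the exact graph over all per-vector codes (Theorem~\ref{thm:exact}). A polynomial saving over a scan needs $\Omega(D)$ bits there, and $O(\log n)$ bits suffice on a graph built from the codes (Theorem~\ref{thm:coded}).
\end{enumerate}

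\noindent\emph{Contributions.}
\begin{itemize}
\item Matching upper and lower bounds for adaptive best-first search in this regime, with pruning and with quantization in construction, in search, or in both.
\item Closed-form exponents, including the point at which quantization starts to cost work and an example in which rotation improves distance fidelity while slowing search polynomially.
\item A separation between quantizing before and after construction, which is exponential in the number of bits when $D=n^{\Omega(1)}$.
\end{itemize}

The results are asymptotic and concern graphs of polynomial degree. The mixing condition excludes clustered and low-dimensional data, where a search can make gradual progress over many hops. The lower bounds apply to best-first and beam search on the graphs of Section~\ref{sec:setting}, and not to arbitrary data structures.

% ============================================================
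\section{Setting}
\label{sec:setting}

Construction and search each have their own score, and either may be quantized.

\subsection{Graphs and Search}

The database is $x_0,x_1,\ldots,x_n$. A symmetric \emph{build score} $A(x,y)$ compares database points, and a \emph{search score} $S(q,y)$ compares a query with a database point. Larger scores mean nearer. Every point carries a label that breaks ties. To form the neighbour list of $y$, sort the other points by decreasing $A(y,\cdot)$ and apply one of two rules.
\begin{itemize}
\item \textbf{Nearest-neighbour graph.} Keep the first $\Delta=\lceil n^a\rceil$ points, for a fixed $a\in(0,1)$.
\item \textbf{Vamana graph.} Scan all points and keep $z$ unless an already kept $z'$ has $A(z',z)\ge A(y,z)$. This is RobustPrune with $\alpha=1$, no degree cap, and no added reverse edges~\citep{aryamount,diskann}. For this graph we set $a=1/2$, which is its degree exponent in our model (Lemma~\ref{lem:lists}).
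\end{itemize}

The \emph{target} is $x_0$. Best-first search starts by scoring the entry point $x_1$. It then repeatedly \emph{expands} the best scored point not yet expanded, which scores every point in that point's list. Beam search of any width follows the same order until it stops~\citep{aljazzazi}. We end the search after the expansion that scores $x_0$. The \emph{work} $W$ is the number of points among $x_1,\ldots,x_n$ scored by then. We put $W=n$ if the target is never reached, so $W<n$ implies that it was reached.

\subsection{What Is Random}

The points $x_0,\ldots,x_n$ are i.i.d.\ with law $\mu$, which includes an independent uniform label in $[0,1]$. The pair $(q,x_0)$ has an arbitrary joint law with this marginal and is independent of the other points. The laws and scores may depend on $n$ and are fixed before the data are drawn. We write $L=\ln n$. An event holds \emph{with high probability} if its probability tends to one.

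Our one structural condition says that no set of polynomially small measure attracts or avoids the edges leaving another.

\begin{assumption}[Mixing]
\label{asm:mix}
There are thresholds $\tau_u=\tau_u(n)$, decreasing in $u\in(0,1)$, with the following property. For all fixed $u$ and $K$, and all sequences of sets $G,H$ with $\mu(G),\mu(H)\ge n^{-K}$, independent $y,z\sim\mu$ satisfy
\begin{equation}
\Pp\bigl(A(y,z)\ge\tau_u\mid y\in G,\ z\in H\bigr)=n^{u-1+o(1)}.
\label{eq:mix}
\end{equation}
\end{assumption}

\subsection{Product Codes}
\label{sec:product}

In the \emph{product model}, $(q,x_0)$ contains $m$ i.i.d.\ pairs of blocks, whose law does not depend on $n$. Any further coordinates are independent of these blocks and unused. Writing $y^j$ for block $j$ of $y$, the scores are
\begin{equation}
A(x,y)=\frac1{\sqrt m}\sum_{j=1}^m\ip{\phi(x^j)}{\phi(y^j)},\qquad
S(q,y)=\frac1{\sqrt m}\sum_{j=1}^m\ip{\chi(q^j)}{\psi(y^j)}.
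\label{eq:product}
\end{equation}
The feature maps $\phi,\chi,\psi$ are fixed, finite-dimensional, centred, and sub-Gaussian. We scale them so that both scores have variance one on independent arguments, which changes no decision. On centred Gaussian blocks the model includes exact inner products, Hamming scores, two-bit codes with a fixed threshold, and product quantization with centroid reconstruction~\citep{pq}.

\begin{proposition}[Product codes mix]
\label{prop:mix}
If $m/L\to\infty$, the build score in~\eqref{eq:product} satisfies Assumption~\ref{asm:mix} with $\tau_u=\sqrt{2(1-u)L}$.
\end{proposition}

The proof is in Appendix~\ref{app:mix}.

% ============================================================
\section{When Does a Search Reach Its Target?}
\label{sec:law}

A search makes polynomially many dependent decisions, but under mixing its work is set by the overlap of two rankings.

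\subsection{First Divergence for a Whole Search}

\citet{xiaocao} compare an exact and a quantized selection call up to their first disagreement. Exact and quantized searches can disagree almost immediately, so we apply their idea to a different pair of runs. We keep the scores and delete points.

\begin{lemma}[First divergence under deletion]
\label{lem:div}
Let $Z\subseteq\{x_2,\ldots,x_n\}$. Build the graph on the full database and on the database without $Z$, using the same rule and the same $\Delta$. The two searches expand the same points up to and including the first one whose list in the full graph meets $Z$. If there is no such point, they coincide.
\end{lemma}

\begin{proof}
Under either rule, a rejected candidate has no effect on later decisions. A list that avoids $Z$ is therefore unchanged by deleting $Z$. Induction on the expansions gives the claim.
\end{proof}

The reduced search does not depend on the positions of the deleted points. Whether the adaptive search finds one of them thus becomes a question about independent points falling in a fixed region.

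\subsection{The Bridge Law}

For a small $\beta$ of either sign, the \emph{bridge count} $N_\beta$ is the number of points among $x_1,\ldots,x_n$ that are both
\begin{itemize}
\item among the $n^{a+\beta}$ best for the target under $A(x_0,\cdot)$, and
\item among the $n^{1-a+\beta}$ best for the query under $S(q,\cdot)$.
\end{itemize}

\begin{theorem}[Bridge law]
\label{thm:law}
Under Assumption~\ref{asm:mix}, for either graph, every search score, and every fixed $0<\varepsilon<\min\{a,1-a\}$, with high probability
\begin{equation}
\frac{n^{1-\varepsilon}}{1+N_{\varepsilon}}\;\le\;W\;\le\;\frac{n^{1+\varepsilon}}{1+N_{-\varepsilon}}.
\label{eq:law}
\end{equation}
\end{theorem}

Appendix~\ref{app:law} gives the proof. Each expansion scores about $n^a$ points, so the search can afford to expand the best $n^{-a}$ fraction of what it sees. Points clearly below this level are never expanded, because better ones are always waiting. Points clearly above it are expanded promptly, because few of them arrive. Lemma~\ref{lem:div} then shows that the first bridge appears when random sampling would find it.

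The law gives quantization considerable room. A point that links to the target may fall to rank almost $n^{1-a}$ under the search score and still serve. Flips among the points above that rank do not change the bounds.

% ============================================================
\section{Which Property of a Code Sets the Work?}
\label{sec:kappa}

In the product model the bridge count has a closed form that involves only second moments of the features.

\subsection{Build--Search Agreement}

For $y$ independent of $(q,x_0)$, define the \emph{agreement}
\begin{equation}
\kappa=\Corr\bigl(A(x_0,y),S(q,y)\bigr)
=\bigl\langle\E[\phi(x_0^1)\chi(q^1)^\top],\ \E[\phi(y^1)\psi(y^1)^\top]\bigr\rangle_F.
\label{eq:kappa}
\end{equation}
Put $\kappa_c=\sqrt{\min\{a,1-a\}/\max\{a,1-a\}}$ and
\begin{equation}
w(a,\kappa)=
\begin{cases}
\dfrac{1-2\kappa\sqrt{a(1-a)}}{1-\kappa^2},&0\le\kappa<\kappa_c,\\[8pt]
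\max\{a,1-a\},&\kappa_c\le\kappa<1.
\end{cases}
\label{eq:w}
\end{equation}
As a function of $\kappa$, this exponent is continuous, equals one at zero, and decreases strictly until $\kappa_c$.

\begin{theorem}[Work exponent]
\label{thm:kappa}
In the product model with $m/L\to\infty$ and $0\le\kappa<1$, for either graph,
\[
\frac{\ln W}{\ln n}\longrightarrow w(a,\kappa)\quad\text{in probability}.
\]
For the Vamana graph the limit is $1/(1+\kappa)$.
\end{theorem}

The proof is in Appendix~\ref{app:kappa}. For exact scores, the first branch of~\eqref{eq:w} is the exponent that \citet{laarhoven} obtains for greedy walks with restarts. Two further features matter for quantization. Agreement above $\kappa_c$ is surplus, which a code can give up without changing the exponent. Also, $\kappa$ does not depend on $m$, so blocks can be dropped from both scores together at no cost in the exponent.

\subsection{Sign Codes}

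In the \emph{isotropic Gaussian model}, the points are standard Gaussian in $\R^D$ with $D/L\to\infty$, and $q=\rho x_0+\sqrt{1-\rho^2}\,g$ for a fixed $\rho\in(0,1)$ and an independent standard Gaussian $g$. The target is then the nearest neighbour of $q$ with high probability. Table~\ref{tab:sign} evaluates~\eqref{eq:kappa} for exact and sign features.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lllc}
\toprule
Build score & Search score & Agreement $\kappa$ & Exponent at $\rho=0.9$ \\
\midrule
exact & exact & $\rho$ & .526 \\
exact & asymmetric & $\sqrt{2/\pi}\,\rho$ & .582 \\
exact & Hamming & $(2/\pi)\rho$ & .636 \\
Hamming & exact & $(2/\pi)\rho$ & .636 \\
Hamming & asymmetric & $\sqrt{2/\pi}\,\rho$ & .582 \\
Hamming & Hamming & $(2/\pi)\arcsin\rho$ & .584 \\
\bottomrule
\end{tabular}
\caption{Vamana work exponents in the isotropic Gaussian model. The asymmetric score is $\ip{q}{\sign y}$.}
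\label{tab:sign}
\end{table}

Since $\arcsin\rho>\rho$, restoring full precision at only one stage of a Hamming-built, Hamming-searched Vamana index makes it polynomially slower.

\subsection{Rotation}

\citet{xiaocao} observe that a rotation can improve distance fidelity and still damage search. Theorem~\ref{thm:kappa} gives an end-to-end instance. Let the blocks of $q$ and $x_0$ be centred and jointly Gaussian, each with correlation matrix $P$, and with cross-correlation matrix $Q$. Apply $h(t)=(2/\pi)\arcsin t$ entrywise. Hamming construction and search have
\begin{equation}
\kappa=\ip{h(Q)}{h(P)}_F\big/\|h(P)\|_F^2.
\label{eq:rot}
\end{equation}
Take blocks of two independent coordinates with variances 9 and 1 and query correlations 0.5 and 0.95. Then $\kappa=0.566$. Rotating each block by $45^\circ$ gives $P_{12}=0.8$, $Q_{11}=Q_{22}=0.545$, and $Q_{12}=Q_{21}=0.355$, so $\kappa=0.373$. The rotation raises the Pearson correlation between Hamming and exact scores of independent points from 0.497 to 0.702. It also raises Vamana's work exponent from 0.639 to 0.728.

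% ============================================================
\section{How Many Bits Does Each Graph Need?}
\label{sec:bits}

Because the bridge law allows any search score, it also gives limits for codes without product structure.

\subsection{The Exact Graph}

The \emph{exact graph} is built with $A(x,y)=\ip xy/\sqrt D$. A \emph{$B$-bit code} is any measurable map $c$ from $\R^D$ to a set of at most $2^B$ values, together with any search score of the form $S(q,y)=f(q,c(y))$. The query is not quantized. The code may be designed for the data distribution, but it is fixed before the database is drawn.

\begin{theorem}[Optimal exponent on the exact graph]
\label{thm:exact}
In the isotropic Gaussian model, build either graph exactly. Fix $b\ge0$ and $\delta>0$, and put $\kappa_b=\rho\sqrt{1-4^{-b}}$.
\begin{enumerate}
\item[(a)] Every code with at most $bD+o(D)$ bits has $W\ge n^{w(a,\kappa_b)-\delta}$ with high probability. In particular, $o(D)$ bits give $W\ge n^{1-\delta}$.
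\item[(b)] If $b>0$, some product quantizer with at most $bD$ bits has $W\le n^{w(a,\kappa_b)+\delta}$ with high probability.
\end{enumerate}
\end{theorem}

If $\rho>\kappa_c$, the optimal exponent therefore equals that of full-precision search exactly when
\begin{equation}
b\ge\tfrac12\log_2\frac{\rho^2}{\rho^2-\kappa_c^2}.
\end{equation}
At $a=0.2$ and $\rho=0.9$ this is 0.27 bits per coordinate. If $\rho\le\kappa_c$, as for Vamana, every finite rate costs a polynomial factor.

\subsection{The Graph Built on Codes}

\begin{theorem}[Logarithmic codes]
\label{thm:coded}
In the isotropic Gaussian model, fix either graph rule and $\delta>0$. There is a scalar quantizer with finitely many levels for which (a) and (b) hold. It is applied to the first $m$ coordinates of each point and of the query, and the inner product of the codes serves as both scores.
\begin{enumerate}
\item[(a)] If $m/L\to\infty$, then $W\le n^{w(a,\rho)+\delta}$ with high probability. If also $m/D\to0$, the fraction of its edges that the graph shares with the exact graph tends to zero in probability.
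\item[(b)] For a constant $C=C(a,\rho,\delta)$ and $m=\lceil CL\rceil$, the same work bound holds with probability at least $1-\delta$ for all large $n$.
\end{enumerate}
Conversely, every build score satisfying Assumption~\ref{asm:mix}, with every search score, has $W\ge n^{w(a,\rho)-\delta}$ with high probability.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:bits}. An exact edge records a weak correlation spread over all $D$ coordinates, and a short code sees almost none of it. An edge chosen on the codes places its whole correlation in the coordinates that the search reads.

% ============================================================
\section{Practical Guidance}
\label{sec:guidance}

For data close to the mixing regime, the results suggest three steps.
\begin{enumerate}
\item \textbf{Count bridges before building.} For a held-out query with a known nearest neighbour, $N_\beta$ takes two scans and no graph.
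\item \textbf{Assess the two scores as a pair.} Compare rotations and bit widths by~\eqref{eq:kappa}, which reduces to~\eqref{eq:rot} for Gaussian sign codes.
\item \textbf{Rebuild after strong compression.} A code too short to search the exact graph may search its own graph well.
\end{enumerate}
We have not tested these steps on learned embeddings, and Table~\ref{tab:sign} is not a prediction for them. For example, \citet{xiaocao} find that exact search scores raise recall at a fixed width on their code-built Cohere graphs.

% ============================================================
\section{Related Work}
\label{sec:related}

\noindent\emph{Graph search on random data.}\quad
The closest analysis is that of \citet{laarhoven}, who studies restarted greedy walks with exact distances on a threshold graph of random spherical data. Our law gives matching bounds for a single best-first search, includes pruning, and permits different build and search scores. \citet{prokh} and \citet{lu} also study graph search on the sphere. \citet{diwan} show that degree about $\sqrt n$ is sufficient for navigability and necessary on random high-dimensional data, and \citet{daliri} study worst-case guarantees. Hashing attains smaller exponents than ours on random instances~\citep{alrw}, and its hypercontractive lower bounds suggested the converse in Theorem~\ref{thm:coded}.

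\noindent\emph{Graphs with approximate scores.}\quad
\citet{xiaocao} supply the decision-level question and the first-divergence idea. They and \citet{quiver} cross build and search scores experimentally. \citet{bimetric} build with a proxy metric and search with the true one, extending the guarantees of \citet{indykxu}. They assume bounded doubling dimension and a constant-factor approximation between the metrics. Our setting is high-dimensional and assumes no relation between the two scores.

\noindent\emph{Codes for exhaustive search.}\quad
Logarithmically many bits per point suffice for approximate near-neighbour search when all codes may be read~\citep{kor,indykwagner}. \citet{rabitq} bound the error of individual quantized scores, and \citet{tepper} predict the recall of a scan. Theorem~\ref{thm:exact} shows that navigating an exact graph can need far more bits than scanning. Comparing code cells with spherical caps has a precedent in the converse of \citet{ingber} for similarity queries.

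% ============================================================
\section{Conclusion}
\label{sec:conclusion}

On mixing data, the work of best-first search is $n$ divided by the number of bridges, up to arbitrarily small polynomial slack. For product codes this number is set by the agreement between construction and search. On isotropic Gaussian data, keeping every exact construction decision forces $\Omega(D)$-bit search codes, while a graph built on $O(\log n)$-bit codes nearly attains the best exponent.

\noindent\emph{Open directions.}\quad
It remains to treat data of low intrinsic dimension, where chains of bridges matter, as well as bounded degrees and incremental construction.

\appendix
% ============================================================
\section{Proofs for Section~\ref{sec:setting}}
\label{app:mix}

Conditioning on sets of polynomially small measure leaves the exponential moments of a product score unchanged at scale $L$.

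We use the G\"artner--Ellis theorem~\citep{dz} in the following form. Suppose random vectors $V_n$ satisfy $L^{-1}\ln\E e^{\sqrt L\ip\theta{V_n}}\to\theta^\top\Gamma\theta/2$ for every $\theta$, with $\Gamma$ positive definite. Then, with coordinatewise inequalities,
\begin{equation}
\Pp(V_n\ge\sqrt{2L}\,t)=n^{-I(t)+o(1)},\qquad I(t)=\min_{s\ge t}s^\top\Gamma^{-1}s.
\label{eq:ge}
\end{equation}

Let $\nu$ be the law of one database block. Let $P_G$ and $P_H$ be the laws of the $m$ used blocks under $\mu(\cdot\mid G)$ and $\mu(\cdot\mid H)$. Both have density at most $n^K$ relative to $\nu^m$. Fix $\theta\in\R$, and put $\lambda=\theta\sqrt L$ and $\eta=\lambda/\sqrt m\to0$. By~\eqref{eq:ge}, Proposition~\ref{prop:mix} follows from
\begin{equation}
\ln\E_{P_G\times P_H}e^{\lambda A}=\lambda^2/2+o(L).
\label{eq:mgf}
\end{equation}

\noindent\emph{Upper bound.}\quad
Fix an integer $\ell$. Two applications of Jensen's inequality, followed by the density bound, give
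\[
\bigl(\E_{P_G\times P_H}e^{\lambda A}\bigr)^{\ell^2}
\le\E_{P_G^\ell\times P_H^\ell}\prod_{i,i'\le\ell}e^{\lambda A(y_i,z_{i'})}
\le n^{2K\ell}\bigl(\E e^{\eta U}\bigr)^m.
\]
Here $U=\sum_{i,i'\le\ell}\ip{\phi(\xi_i)}{\phi(\xi'_{i'})}$ for $2\ell$ independent blocks of law $\nu$. Its terms are centred, sub-exponential, and of unit variance, and they are uncorrelated because $\phi$ is centred. Thus $\ln\E e^{\eta U}=(1+o(1))\eta^2\ell^2/2$. The left side of~\eqref{eq:mgf} is at most $\lambda^2/2+2KL/\ell+o(L)$, and $\ell$ is arbitrary.

\noindent\emph{Lower bound.}\quad
For every coupling $\pi$, Jensen's inequality gives
\begin{equation}
\ln\E_{P_G\times P_H}e^{\lambda A}\ge\lambda\E_\pi A-\KL(\pi\,\|\,P_G\times P_H).
\label{eq:gibbs}
\end{equation}
We construct $\pi$ block by block, in the manner of \citet{marton}. Fix $M$ and let $\phi^\circ=\phi\,\mathbf 1\{|\phi|\le M\}$. Given the earlier blocks, let $\sigma_j$ be the conditional law of $y^j$ under $P_G$, and $\sigma'_j$ that of $z^j$ under $P_H$. Draw $(y^j,z^j)$ with density
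\[
1+\eta\,\ip{\phi^\circ(y^j)-\E_{\sigma_j}\phi^\circ}{\phi^\circ(z^j)-\E_{\sigma'_j}\phi^\circ}
\]
relative to $\sigma_j\times\sigma'_j$. This density is positive for large $n$ and preserves both marginals, so $\pi$ couples $P_G$ and $P_H$. Conditionally on the past, step $j$ contributes
\begin{multline}
\eta\ip{\E_{\sigma_j}\phi}{\E_{\sigma'_j}\phi}
+\eta^2\ip{\Cov_{\sigma_j}(\phi,\phi^\circ)}{\Cov_{\sigma'_j}(\phi,\phi^\circ)}_F\\
-\tfrac12\eta^2\ip{\Cov_{\sigma_j}(\phi^\circ)}{\Cov_{\sigma'_j}(\phi^\circ)}_F+O_M(|\eta|^3)
\label{eq:step}
\end{multline}
to the right side of~\eqref{eq:gibbs}.

Put $d_j=\KL(\sigma_j\|\nu)+\KL(\sigma'_j\|\nu)$. The chain rule gives $\sum_j\E d_j\le2KL$. A function $f$ that is sub-Gaussian under $\nu$ satisfies $|\E_\sigma f-\E_\nu f|\le C_f\sqrt{\KL(\sigma\|\nu)}$ for every $\sigma$~\citep{blm}. Apply this to the entries of $\phi$, $\phi^\circ$, $\phi\phi^{\circ\top}$, and $\phi^\circ\phi^{\circ\top}$. The first term of~\eqref{eq:step} is $O(|\eta|d_j)$, with expected sum $o(L)$. Replacing $\sigma_j$ and $\sigma'_j$ by $\nu$ in the next two terms costs $O_M(\eta^2(\sqrt{d_j}+d_j))$, with expected sum $O(\eta^2(\sqrt{mL}+L))=o(L)$. Also $m|\eta|^3=o(L)$. Hence~\eqref{eq:gibbs} is at least
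\[
\lambda^2\bigl(\|\Cov_\nu(\phi,\phi^\circ)\|_F^2-\tfrac12\|\Cov_\nu(\phi^\circ)\|_F^2\bigr)-o(L).
\]
Both squared norms tend to $\|\Cov_\nu(\phi)\|_F^2=1$ as $M\to\infty$, which proves~\eqref{eq:mgf}. \qed

% ============================================================
\section{Proofs for Section~\ref{sec:law}}
\label{app:law}

Lists expand into every large set, and deletion determines how soon the search finds a small one.

Define the \emph{cap} $C_u(y)=\{z:A(y,z)\ge\tau_u\}$, so that $z\in C_u(y)$ exactly when $y\in C_u(z)$. Database points of a cap never include its centre. Let $H_v$ be the set of measure $n^{-v}$ that is best under $S(q,\cdot)$, with ties broken by label. Put
\[
\omega(\beta)=\mu\bigl(C_{a+\beta}(x_0)\cap H_{a-\beta}\bigr).
\]
We show that for each fixed $0<\gamma<\min\{a,1-a\}/20$, with high probability,
\begin{equation}
n^{-4\gamma}\min\{n,1/\omega(3\gamma)\}\le W\le n^{4\gamma}/\omega(-10\gamma).
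\label{eq:pop}
\end{equation}
An event has \emph{overwhelming probability} if it fails with probability $O(n^{-K})$ for every $K$. In such statements a factor $n^{o(1)}$ lies between $n^{-\delta}$ and $n^{\delta}$ for any prescribed $\delta>0$, uniformly over the indices involved.

\subsection{Caps}

Let $H$ be a fixed set with $\mu(H)\ge n^{-O(1)}$. For $y\sim\mu$, with overwhelming probability and uniformly in $H$,
\begin{equation}
\mu(H\cap C_u(y))=n^{u-1+o(1)}\mu(H).
\label{eq:one}
\end{equation}
Indeed, let $G$ be the set of $y$ for which the left side exceeds $n^{u-1+\delta}\mu(H)$. If $\mu(G)\ge n^{-K}$ along a subsequence, averaging over $G$ contradicts~\eqref{eq:mix}. The lower deviation is treated in the same way.

Now let $H$ be determined by $(q,x_0)$. We apply~\eqref{eq:one} conditionally, and then once more to $H\cap C_v(x_j)$. With overwhelming probability, \eqref{eq:one} holds at every $x_i$ with $i\ge1$, and
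\begin{equation}
\mu(H\cap C_u(x_i)\cap C_v(x_j))=n^{u+v-2+o(1)}\mu(H)\qquad\text{for all distinct }i,j\ge1.
\label{eq:two}
\end{equation}
When $H$ is the whole space, index zero is allowed too. By Chernoff's bound, each $C_u(x_i)$ then contains $n^{u+o(1)}$ database points.

Let $u=a-\gamma$. If a set $E$ of at most $n^{1-a}$ points satisfies~\eqref{eq:one} and~\eqref{eq:two}, then $|E|n^{u-1}\le n^{-\gamma}$, and Bonferroni's inequality gives
\begin{equation}
\mu\Bigl(H\cap\bigcup_{y\in E}C_u(y)\Bigr)\ge|E|\,n^{u-1-o(1)}\mu(H).
\label{eq:union}
\end{equation}

\subsection{Lists}

\begin{lemma}[Structure of the lists]
\label{lem:lists}
Fix $0<\gamma<\min\{a,1-a\}$ and put $u=a-\gamma$. Let $H$ be determined by $(q,x_0)$, with $\mu(H)\ge n^{-a+2\gamma}$. The following hold with overwhelming probability.
\begin{enumerate}
\item[(a)] For database points $y$ and $z\in C_u(y)$, the list of $y$ contains $z$, unless the graph is Vamana and that list contains another point of $C_u(y)\cap C_u(z)$.
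\item[(b)] For every $E\subseteq\{x_1,\ldots,x_n\}$ with $|E|\le n^{1-a}$, at least $|E|n^{u-o(1)}\mu(H)$ of the points $x_1,\ldots,x_n$ lie in $H$ and, for some $y\in E$, in both $C_u(y)$ and the list of $y$.
\item[(c)] The list of every $y$ lies in $C_{a+\gamma}(y)$, and so has at most $n^{a+\gamma+o(1)}$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the nearest-neighbour graph, $C_u(y)$ holds fewer than $\Delta$ points. For Vamana, a rejected $z$ has a listed $z'$ with $A(y,z')\ge A(y,z)$ and $A(z',z)\ge A(y,z)$, and $A(y,z)\ge\tau_u$.

(b) Put $M=n^u\mu(H)\ge n^\gamma$. Fix the indices of $E$ and condition on these points and on $(q,x_0)$. When~\eqref{eq:union} holds, Chernoff's bound places at least $|E|Mn^{-o(1)}$ of the other points in the union, except with probability $\exp(-|E|n^{\gamma-o(1)})$. A union bound over at most $n^{|E|}$ index sets of each size proves the claim for the nearest-neighbour graph.

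For Vamana, $2u-1=-2\gamma$. It suffices to show that each $y$ rejects at most $Mn^{-\gamma/2+o(1)}$ points of $H\cap C_u(y)$. Call $(z,z')$ a \emph{conflict} if $z\in H\cap C_u(y)$ and $z'\in C_u(y)\cap C_u(z)$. By (a), each such rejected $z$ starts a conflict. Condition on $(q,x_0)$ and on a point $y$ satisfying~\eqref{eq:one} for $H$ and for the whole space. Apply~\eqref{eq:one} to the set $C_u(y)$ with $z$ as the random point. The expected number of conflicts among $x_1,\ldots,x_n$ is then $M'\le Mn^{-2\gamma+o(1)}$.

Conflicts on disjoint indices are independent, so $r$ disjoint ones exist with probability at most $(M')^r/r!$~\citep{erdostetali}. For $r=\lceil Mn^{-\gamma/2}\rceil$ this is superpolynomially small. A maximal disjoint family therefore has fewer than $2r$ points, and every conflict uses one of them or $x_0$. By~\eqref{eq:two}, the expected number of points in the intersection of two given caps is $n^{-2\gamma+o(1)}$, so with overwhelming probability every such intersection holds at most $L$ points. Hence at most $(2r+1)(L+1)$ points start a conflict.

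(c) For the nearest-neighbour graph, $C_{a+\gamma}(y)$ holds more than $\Delta$ points. For Vamana, apply (b) with slack $\gamma/3$, $H=C_{a+\gamma}(x_0)$, and $E=\{y\}$. It shows that $y$ lists some $z'\in C_{a-\gamma/3}(y)\cap C_{a+\gamma}(x_0)$. If $x_0\notin C_{a+\gamma}(y)$, then $z'$ precedes $x_0$ in the scan and rejects it. The graph does not depend on $q$ and its points are exchangeable, so a union bound gives the same conclusion for every point in place of $x_0$.
\end{proof}

\subsection{Discovery}

\begin{lemma}[Discovery rate]
\label{lem:disc}
Let the set $R$ and the number $T$ be determined by $(q,x_0)$. On an event of overwhelming probability, the expected number of points among $x_2,\ldots,x_n$ that lie in $R$ and are scored within $T$ expansions is at most
\[
Tn^{a+\gamma+o(1)}\max\{\mu(R),1/n\}.
\]
\end{lemma}

\begin{proof}
Enlarge $R$ if necessary so that $\mu(R)\ge1/n$. Work on the event that Lemma~\ref{lem:lists}(c) holds and that~\eqref{eq:one} holds for $R$, at level $a+\gamma$, at each of $x_1,\ldots,x_n$. Let $y_1,y_2,\ldots$ be the expansions after deleting $x_i$. If $x_i\in R$ is scored within $T$ expansions, Lemma~\ref{lem:div} places it in $R\cap\bigcup_{t\le T}C_{a+\gamma}(y_t)$. This set is independent of $x_i$, and on our event it has measure at most $Tn^{a+\gamma-1+o(1)}\mu(R)$. Sum over $i$.
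\end{proof}

\subsection{The Lower Bound in~\eqref{eq:pop}}
\label{app:lower}

By Lemma~\ref{lem:lists}(b), any $t\le n^{1-a}$ expanded points list at least $tn^{2\gamma-o(1)}>t$ points of $H_{a-3\gamma}$. One of these is not yet expanded. Thus, during its first $n^{1-a}$ expansions, the search cannot run out of points, and every expansion after the first lies in $H_{a-3\gamma}$.

Let $R=C_{a+3\gamma}(x_0)\cap H_{a-3\gamma}$ and $T=n^{-a-2\gamma}\min\{n,1/\mu(R)\}$. Suppose the target is scored within $T$ expansions. By Lemma~\ref{lem:lists}(c), the last expanded point lies in $C_{a+\gamma}(x_0)$. So either $x_1$ lies in this cap, which has probability $o(1)$, or another point of $R$ was scored, which has probability at most $n^{-\gamma+o(1)}$ by Lemma~\ref{lem:disc}. With high probability there are therefore at least $\lfloor T\rfloor+1$ expansions. Lemma~\ref{lem:lists}(b) for the whole space gives $W\ge Tn^{a-\gamma-o(1)}$, as required.

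\subsection{The Upper Bound in~\eqref{eq:pop}}

Put $u=a-\gamma$, $v=a-10\gamma$, $R=C_v(x_0)\cap H_{a+10\gamma}$, and $\omega=\mu(R)$. Since $W\le n$, we may assume $\omega\ge n^{-1+3\gamma}$. Let $T=\lceil n^{-a+2\gamma}/\omega\rceil$, so that $n^{12\gamma}\le T\le n^{1-a}$ for large $n$.

Let $Z$ consist of the points among $x_2,\ldots,x_n$ that lie in $R$. With high probability $|Z|=(1+o(1))n\omega$. Given $(q,x_0)$, the indices of $Z$, and all other points, the points of $Z$ are i.i.d.\ with law $\mu(\cdot\mid R)$. This conditioning fixes the search without $Z$. Let $y_1,\ldots,y_{T'}$ be its expansions up to time $T$. Below, we use the cap estimates only at points that have been conditioned on.

\noindent\emph{A bridge is scored.}\quad
We claim that, with high probability, within $T$ expansions the full search scores either $x_0$ or a point of $Z$ from the list of some $y_t$. If $T'<T$ and no such list meets $Z$, the full search also stops at time $T'$. It cannot run out of points (Appendix~\ref{app:lower}), so it has scored $x_0$.

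Suppose $T'=T$. For the nearest-neighbour graph, let $F_t=C_u(y_t)$. For Vamana, remove from this set the caps $C_u(z')$ of all database points $z'\in C_u(y_t)$ outside $Z\cup\{x_0\}$. By~\eqref{eq:two}, the parts removed from $R$ have total measure at most
\[
T\,n^{u+o(1)}\,n^{2u-2}\omega=Tn^{u-1}\omega\cdot n^{-2\gamma+o(1)}.
\]
So in both cases~\eqref{eq:union} gives $\mu(R\cap\bigcup_tF_t)\ge n^{-1+\gamma-o(1)}$, and with high probability some point of $Z$ lies in some $F_t$. By Lemma~\ref{lem:lists}(a), the full list of that $y_t$ meets $Z\cup\{x_0\}$. Lemma~\ref{lem:div} proves the claim.

\noindent\emph{It links to the target.}\quad
Let $z\in Z$ be the point just found. It lies in $C_{a+\gamma}(y_t)$ for some $t$, and $x_0\in C_v(z)$. By Lemma~\ref{lem:lists}(a) with slack $10\gamma$, it lists $x_0$ unless the graph is Vamana and $z\in C_v(z')$ for another database point $z'\in C_v(x_0)$. To exclude this case, fix an index of $Z$ and condition on every other point. There are at most $T$ choices of $t$ and $n^{v+o(1)}$ choices of $z'$. Use~\eqref{eq:two} when $z'\ne y_t$ and~\eqref{eq:one} when $z'=y_t$. The chosen point lies in some $C_{a+\gamma}(y_t)\cap C_v(z')$ with probability at most
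\[
Tn^{o(1)}\bigl(n^{v}\,n^{a+\gamma+v-2}+n^{v-1}\bigr)\le Tn^{a-1-10\gamma+o(1)},
\]
where we used $a=1/2$. The sum over $Z$ is $n^{-8\gamma+o(1)}$, which tends to zero.

\noindent\emph{It is expanded.}\quad
If $z$ is still waiting after expansion $2T$, then expansions $T+1,\ldots,2T$ all chose better points, which lie in $H_{a+10\gamma}$. By Lemma~\ref{lem:disc}, the expected number of such points scored by then is at most $2Tn^{-9\gamma+o(1)}=o(T)$. Markov's inequality shows that with high probability the target is scored within $2T$ expansions. Lemma~\ref{lem:lists}(c) gives $W\le1+2Tn^{a+\gamma+o(1)}\le n^{4\gamma}/\omega$.

\subsection{From Measures to Counts}

Take $\gamma=\varepsilon/20$. With high probability, each cap $C_u(x_0)$ and each set $H_v$ used above holds $n^{u+o(1)}$ and $n^{1-v+o(1)}$ points, respectively. Then $N_\varepsilon$ counts every point of $C_{a+3\gamma}(x_0)\cap H_{a-3\gamma}$. Chernoff's bound gives $N_\varepsilon\ge n\omega(3\gamma)/2$ whenever $n\omega(3\gamma)\ge n^\gamma$, so in all cases
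\[
1+N_\varepsilon\ge n^{-\gamma}\max\{1,n\omega(3\gamma)\}.
\]
Likewise $N_{-\varepsilon}$ counts only points of $C_{a-10\gamma}(x_0)\cap H_{a+10\gamma}$, so $N_{-\varepsilon}\le n^{1+\gamma}\omega(-10\gamma)$ with high probability by Markov's inequality. Together with~\eqref{eq:pop} and $W\le n$, these bounds prove Theorem~\ref{thm:law}. \qed

% ============================================================
\section{Proofs for Section~\ref{sec:kappa}}
\label{app:kappa}

Given a typical query and target, the two scores of a random point have Gaussian joint tails at scale $\sqrt L$.

Let $\Lambda$ be the log-moment-generating function of $(\phi(y^1),\psi(y^1))$. Fix $\theta\in\R^2$, and put $\eta=\sqrt{L/m}$ and $\zeta_j=(\theta_1\phi(x_0^j),\theta_2\chi(q^j))$. Then
\[
\frac1L\ln\E_y e^{\sqrt L(\theta_1A(x_0,y)+\theta_2S(q,y))}=\frac1m\sum_{j=1}^m\frac{\Lambda(\eta\zeta_j)}{\eta^2}.
\]
Sub-Gaussianity gives $0\le\Lambda(\zeta)\le C|\zeta|^2$, and $\Lambda(\eta\zeta)/\eta^2\to\frac12\Var\ip\zeta{(\phi,\psi)}$. By dominated convergence and the law of large numbers, the right side tends in probability to $(\theta_1^2+2\kappa\theta_1\theta_2+\theta_2^2)/2$. Every subsequence has a further subsequence along which this holds almost surely for all rational $\theta$, and hence for all $\theta$ by convexity. Along it, \eqref{eq:ge} applies conditionally on $(q,x_0)$.

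In particular, for each small $\delta>0$, the set $H_v$ eventually lies between the two sets $\{S\ge\sqrt{2(v\pm\delta)L}\}$. Consequently, in probability,
\[
-\frac{\ln\omega(\beta)}{L}\longrightarrow\min\Bigl\{\frac{s^2-2\kappa st+t^2}{1-\kappa^2}:\ s\ge\sqrt{1-a-\beta},\ t\ge\sqrt{a-\beta}\Bigr\}.
\]
The minimum is continuous in $\beta$. At $\beta=0$ it is attained at the corner if $\kappa<\kappa_c$, because both partial derivatives are positive there. Otherwise only the larger constraint matters, and the value is $\max\{a,1-a\}$. So it equals $w(a,\kappa)\le1$. Letting $\gamma\to0$ in~\eqref{eq:pop} proves Theorem~\ref{thm:kappa}. \qed

% ============================================================
\section{Proofs for Section~\ref{sec:bits}}
\label{app:bits}

Both converses bound the expected measure of the bridges by H\"older's inequality.

\subsection{A Common Reduction}

Write $u=a+\beta$ and $v=a-\beta$. Suppose that, for some $\kappa\in[0,1)$, every fixed $p>1$, and every small $\beta>0$,
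\begin{equation}
\E\,\omega(\beta)\le n^{-\frac{1-u}{1+(p-1)\kappa^2}-v(1-1/p)+o(1)}+O(n^{-2}).
\label{eq:dual}
\end{equation}
At $\beta=0$, the supremum of the decay exponent over $p$ is at least $w(a,\kappa)$. For $0<\kappa<\kappa_c$, substitute
\[
p=\frac{\sqrt a\,(1-\kappa^2)}{\kappa(\sqrt{1-a}-\kappa\sqrt a)}>1.
\]
In the remaining cases let $p\to1$ or $p\to\infty$. Markov's inequality and~\eqref{eq:pop} then give $W\ge n^{w(a,\kappa)-\delta}$ with high probability, for every $\delta>0$.

\subsection{Proof of Theorem~\ref{thm:exact}}

The exact score satisfies Assumption~\ref{asm:mix} by Proposition~\ref{prop:mix}.

\noindent\emph{Part (a).}\quad
We prove~\eqref{eq:dual} with $\kappa=\kappa_b$. Let $y\sim\mu$ be independent of $(q,x_0)$, and let $\xi=y/|y|$. For each radius $|y|$, the code divides the unit sphere into at most $2^B$ cells. Discard the cells of normalized measure below $2^{-B}n^{-2}$ and the radii above $\sqrt D+2\sqrt L=(1+o(1))\sqrt D$. This costs probability $O(n^{-2})$. On the remaining event, $y\in C_u(x_0)$ implies $\ip{x_0}{\xi}\ge(1-o(1))\tau_u$.

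Let $\lambda=\tau_u/(1+(p-1)\kappa_b^2)$. For a cell $J$, define $Z_J(q)=\E[e^{\lambda\rho\ip q\xi}\mid\xi\in J]$, the average being over $\xi$. Given $q$, the target is $\mathcal N(\rho q,(1-\rho^2)I)$. The event $y\in H_v$ has probability $n^{-v}$ and depends only on $q$, $c(y)$, and the independent label. The exponential Markov inequality and H\"older's inequality therefore give
\begin{equation}
\E\,\omega(\beta)\le e^{-\lambda\tau_u+\lambda^2(1-\rho^2)/2+o(L)}\,n^{-v(1-1/p)}\sup_J\|Z_J\|_p+O(n^{-2}),
\label{eq:holder}
\end{equation}
where the supremum is over retained cells and the norm is over standard Gaussian $q$.

We use the rearrangement inequality of \citet{bt}. For nonnegative $f,g$ on the sphere and a bounded nondecreasing kernel $k$, the integral $\iint f(\xi)g(\xi')k(\ip\xi{\xi'})$ does not decrease when $f$ and $g$ are replaced by their symmetric decreasing rearrangements about a common pole. Apply it with $L^p$ duality on each sphere $|q|=\text{const}$. It shows that $\|Z_J\|_p$ does not decrease when $J$ is replaced by the spherical cap of equal measure about the first axis.

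In that cap, the remaining coordinates of $\xi$ have a uniform direction given $\xi_1$. A uniform unit vector $\xi'$ in $\R^{D-1}$ satisfies $\E e^{\ip\zeta{\xi'}}\le e^{|\zeta|^2/(2(D-1))}$. Writing $q=(q_1,q')$, we obtain
\[
Z_J(q)\le\E_{\xi_1}\exp\Bigl(\lambda\rho\,\xi_1q_1+\frac{\lambda^2\rho^2(1-\xi_1^2)|q'|^2}{2(D-1)}\Bigr).
\]
Since $\lambda^2=O(L)=o(D)$, Minkowski's inequality and the Gaussian and chi-square moment-generating functions give
\[
\|Z_J\|_p\le\E_{\xi_1}\exp\bigl(\tfrac12\lambda^2\rho^2[1+(p-1)\xi_1^2]+o(L)\bigr).
\]
On the whole sphere, $\Pp(\xi_1^2\ge t)\le(1-t)^{(D-1)/2}$. Within the cap, for fixed $0<\delta'<4^{-b}$, the event $\xi_1^2\ge1-4^{-b}+\delta'$ thus has probability at most
\[
2^Bn^2(4^{-b}-\delta')^{(D-1)/2}=e^{-\Omega(D)}.
\]
The integrand is $e^{O(L)}$, so this event is negligible. Letting $\delta'\to0$ gives
\[
\ln\|Z_J\|_p\le\tfrac12\lambda^2[\rho^2+(p-1)\kappa_b^2]+o(L).
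\]
Substitution in~\eqref{eq:holder} yields~\eqref{eq:dual}.

\noindent\emph{Part (b).}\quad
By the Gaussian rate--distortion theorem~\citep{ct}, for every $\delta'>0$ there are a block size $k$ and a partition of $\R^k$ into at most $2^{bk}$ cells with mean squared error at most $4^{-b}+\delta'$ per coordinate. Let $\psi$ map a block to the centroid of its cell, and let $\phi$ and $\chi$ be the identity. Then $\psi$ is bounded and centred, and $\E\ip{y^1}{\psi(y^1)}=\E|\psi|^2$. The agreement is
\[
\kappa=\rho\sqrt{\E|\psi|^2/k}\ge\rho\sqrt{1-4^{-b}-\delta'}.
\]
Theorem~\ref{thm:kappa} and the continuity of $w$ give the claim. If $k$ does not divide $D$, leave the last coordinates uncoded. They change the log-moment-generating function in Appendix~\ref{app:kappa} by $o(L)$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:coded}}

\noindent\emph{Part (a).}\quad
Let $\phi=\chi=\psi$ be an odd step function with finitely many values and unit variance. As it approaches the identity in Gaussian $L^2$, the agreement $\kappa=\E\,\phi(x_0^1)\phi(q^1)$ tends to $\rho$. Choose it so that $0<\kappa<1$ and $w(a,\kappa)<w(a,\rho)+\delta$, and apply Theorem~\ref{thm:kappa}.

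Let $A$ and $A'$ be the coded and exact build scores of two independent points. Their sum has variance $2+O(\sqrt{m/D})$. It consists of independent centred sub-exponential terms, $m$ of scale $O(m^{-1/2})$ and the rest of scale $O(D^{-1/2})$. Hence $\ln\E e^{\lambda(A+A')}=(1+o(1))\lambda^2$ for $\lambda=\tau_{a+\gamma}$. Both scores reach $\tau_{a+\gamma}$ with probability at most $n^{2(a+\gamma-1)+o(1)}$. By Lemma~\ref{lem:lists}(c) and Markov's inequality, the graphs share at most $n^{2a+3\gamma}$ edges with high probability. By Lemma~\ref{lem:lists}(b), the coded graph has at least $n^{1+a-2\gamma}$ edges. The ratio tends to zero for small $\gamma$.

\noindent\emph{Part (b).}\quad
The law of $W$ is the same for all $D\ge m$. If no constant $C$ worked, there would be integers $n_1<n_2<\cdots$ such that the bound fails with probability above $\delta$ at $n=n_j$ and $m=\lceil j\ln n_j\rceil$. This contradicts part (a).

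\noindent\emph{Converse.}\quad
Gaussian hypercontractivity~\citep{nelson} states that
\[
\E f(x_0)g(q)\le\|f\|_{1+(p-1)\rho^2}\,\|g\|_{p/(p-1)}.
\]
For fixed $y$, apply it to $f=\mathbf 1\{x_0\in C_u(y)\}$ and $g=\mathbf 1\{y\in H_v\}$. By~\eqref{eq:one}, $\E f=n^{u-1+o(1)}$ for all $y$ outside a set of measure $n^{-2}$. The average of $\E g$ over $y$ is $n^{-v}$. Averaging over $y$ and using the concavity of $t^{1-1/p}$ gives~\eqref{eq:dual} with $\kappa=\rho$. \qed

% ============================================================
\end{document}
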